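\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Wh}{\widehat{W}}
\newcommand{\Wf}{W^{\mathrm{fin}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}

\title{Which Tokens Does Gradient Descent Select\\ under Softmax Attention Models?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the implicit bias of gradient descent (GD) on the key-query matrix of a softmax attention layer with a fixed, smooth, possibly nonlinear head. For almost every dataset, of any size and dimension, every GD trajectory is either bounded or of the form $W_t=\overline W\ln t+\Wf+o(1)$. From almost every initialization, $\overline W$ is the max-margin separator of a locally optimal selection of tokens. Conversely, every such selection attracts an open set of initializations. For smooth heads, this proves the generalized SVM equivalence that Tarzanagh, Li, Thrampoulidis and Oymak proposed on the basis of experiments. For linear heads, it extends their local convergence theorem to a description of almost all trajectories. We also prove that, with a linear head and $n$ Gaussian sequences of length $T$ in dimension $d\gtrsim T(n+T)\ln(nT)$, GD selects the globally optimal tokens from every initialization.
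\end{abstract}

\section{Introduction}

When a loss has no finite minimizer, gradient descent (GD) can still single out a direction. For linear classifiers on separable data, this is the max-margin direction \citep{soudry}. For a ReLU classifier, \citet{xu} found a richer picture. The parameter space splits into regions, and in each region only a subset of the samples drives the dynamics. GD can then escape to a spurious minimum at infinity along the \emph{local} max-margin direction of that subset.

A similar phenomenon has been observed in transformers. Given token sequences $X_i$, queries $z_i$, labels $y_i$ and a fixed prediction head $h$, an attention layer is trained by solving
\begin{equation}\label{eq:intro}
\min_W\ \frac1n\sum_{i=1}^n\ell\Big(y_i\,h\big(X_i^\top\mathrm{softmax}(X_iWz_i)\big)\Big).
\end{equation}
\citet{tlzo,tlto} related this problem to a support vector machine (SVM) that separates selected tokens from the others. For a linear head, they proved that GD converges in direction to the SVM solution of a \emph{locally optimal} selection, provided that it starts with a large norm in a narrow cone around that solution. The loss is nonconvex, the model is not homogeneous, and the loss does not tend to zero. The general theory of margin maximization therefore does not apply.

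We address two questions that this line of work leaves open.
\begin{itemize}
\item \emph{Where does GD go from a general initialization?} The available global results put strong conditions on the data or the initialization, for example that all non-optimal tokens of a sequence have the same score. In the experiments of \citet{tlto}, GD reaches the globally optimal direction more and more often as the dimension grows. They attribute this to the disappearance of the other locally optimal directions. To conclude global convergence, one must also know that GD has nowhere else to go.
\item \emph{What happens for a nonlinear head?} Attention may then retain several tokens of a sequence. \citet[Section 6]{tlto} proposed that the weights split into two parts. A diverging part solves a generalized SVM and masks the other tokens, and a finite part sets the proportions of the retained ones. They supported this proposal numerically. To our knowledge it has not been proved, even locally.
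\end{itemize}

\subsection{Main Contributions}

We answer both questions for twice differentiable heads and almost all datasets, with no condition on the number of sequences, their length or the dimension.

We start from the idea of \citet{xu}: classify the critical points at infinity by the subset that remains active, and reduce the dynamics near each one to a linear model with the exponential loss. For attention, the reduced model has a new feature. Its exponential terms have \emph{both signs}, because a discarded token may be better than the retained ones. We show that these terms cannot cancel in the gradient, so that every critical point at infinity is isolated (Theorem~\ref{thm:land}).

We then prove that every unbounded GD trajectory has the form $\overline W\ln t+\Wf+o(1)$ (Theorem~\ref{thm:all}). The reduced model is not convex, and the proof rests on a Lyapunov function that does not depend on the signs of its terms. The matrix $\overline W$ satisfies all the optimality conditions of the generalized SVM, except possibly the sign conditions on the multipliers.

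Next, we show that a multiplier of the wrong sign occurs only for a null set of initializations. It follows that the limits at infinity reached from a set of positive measure are exactly the locally optimal ones (Theorem~\ref{thm:ae}).

Finally, we prove global convergence from every initialization under over-parameterization (Theorem~\ref{thm:over}), and we extend the analysis to softmax policy gradient.

\subsection{Related Work}

\textbf{Implicit bias of gradient descent:} \citet{soudry} proved an expansion $\widehat w\ln t+O(1)$ for logistic regression on almost all separable datasets. \citet{jt18} treated nonseparable data by splitting the weights into a convergent part and a diverging part. We use both devices. \citet{lyuli} and \citet{jt20} analyzed homogeneous networks that already fit the data, by means of a monotone normalized margin. Our Lyapunov function plays a similar role. Recently, \citet{djk} proved directional convergence of gradient flow for definable $C^1$ potentials. Their theorem covers the continuous-time version of \eqref{eq:intro} when $\ell$ and $h$ are definable, but it does not identify the limit.

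\textbf{Implicit bias of attention:} Besides the local theorem, \citet{tlzo} proved global convergence for one sequence whose non-optimal tokens have equal scores. They also showed that local \emph{regularization paths} can only follow locally optimal directions. \citet{tlto} gave geometric conditions for global convergence and showed that over-parameterization removes finite stationary points. \citet{vdt} obtained global finite-time rates for normalized GD, assuming nearly orthogonal tokens, equal non-optimal scores and a small initialization. All these convergence theorems for GD concern linear heads. \citet{li} proved a decomposition into a finite part and an SVM part for a next-token prediction problem in which the loss is convex. Our results allow general scores and nonconvex heads.

\textbf{Saddle points and support vectors:} GD almost surely avoids strict saddle points \citep{lee}, also with vanishing stepsizes \citep{ppw}. The saddles that we meet lie at infinity, where the negative curvature can decay like $1/t$ while other curvatures stay of order one. We treat them with the classical method of invariant cones. In high dimension, all samples tend to be support vectors \citep{hsu}. The relevance of this effect to attention was pointed out by \citet{tlto}, and it underlies Theorem~\ref{thm:over}.

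\section{Softmax Attention Model}

The $i$-th sample, $i\in[n]$, consists of $T\ge2$ tokens $x_{i1},\dots,x_{iT}\in\R^d$, which are the rows of $X_i$, and a query $z_i\in\R^m$. Self-attention corresponds to $m=d$ and $z_i=x_{i1}$. Prompt tuning corresponds to $m=1$ and $z_i=1$. For $W\in\R^{d\times m}$, the attention weights and outputs are
\[
p_i(W)=\mathrm{softmax}(X_iWz_i),\qquad o_i(W)=X_i^\top p_i(W).
\]
We write $p(W)=(p_1(W),\dots,p_n(W))$ and study the problem
\begin{equation}
\min_{W\in\R^{d\times m}}\ \cL(W):=\sum_{i=1}^nf_i(o_i(W)).\tag{P}
\end{equation}
Weight matrices carry the Frobenius inner product and norm, and linear maps acting on them carry the operator norm.

Throughout, each $f_i:\R^d\to\R$ is $C^2$ and has an invertible Hessian at each of its critical points, if it has any. Problem \eqref{eq:intro} is the case $f_i(o)=\ell(y_ih(o))/n$ with $y_i=\pm1$, where we take $\ell\in C^2$ and $\ell'<0$. The assumption then holds for $f_i$ if it holds for $h$. By Sard's theorem, any $C^2$ head satisfies it after almost any linear function is added.

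By a \emph{linear head} we mean $h(o)=\theta^\top o$, where the scores $\gamma_{i\tau}=y_i\theta^\top x_{i\tau}$ are distinct within each sequence.

The outputs range over a bounded set, and softmax has bounded first and second derivatives. Hence $\cL$ is bounded and $\beta:=\sup_W\norm{\nabla^2\cL(W)}$ is finite. We consider
\begin{equation}
W_{t+1}=W_t-\eta\nabla\cL(W_t),\qquad 0<\eta<1/\beta.\tag{GD}
\end{equation}

\section{Implicit Bias of GD in Learning Attention Models}

\subsection{Landscape of the Attention Model}

A \emph{selection} is a tuple $J=(J_1,\dots,J_n)$ of nonempty subsets of $[T]$. Its set of discarded tokens is $D_J=\{(i,\tau):\tau\notin J_i\}$. We call $J$ \emph{realizable} if $D_J\ne\emptyset$ and some $W$ satisfies $\arg\max_\tau x_{i\tau}^\top Wz_i=J_i$ for all $i$. Given $J$, let $\alpha_i=\min J_i$, let $\cE_i$ be the affine hull of $\{x_{i\tau}:\tau\in J_i\}$, and put
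\[
A_{i\tau}=(x_{i\alpha_i}-x_{i\tau})z_i^\top,\qquad \cV_J=\mathrm{span}\{A_{i\tau}:i\in[n],\ \tau\in J_i\}.
\]
For $k=(i,\tau)\in D_J$, let $B_k$ be the orthogonal projection of $A_k$ onto $\cV_J^\perp$. The \emph{local max-margin solution} of a realizable selection is
\begin{equation}
\Wh_J=\arg\min\big\{\norm W:\ W\in\cV_J^\perp,\ \ip{A_k}{W}\ge1\text{ for all }k\in D_J\big\}.\tag{SVM}
\end{equation}
This is the generalized SVM of \citet{tlto}. The retained tokens of a sequence have equal logits, which exceed those of the discarded tokens by at least one. The \emph{support tokens} form the set $S_J=\{k\in D_J:\ip{A_k}{\Wh_J}=1\}$.

For a nonempty $S\subseteq D_J$, we also consider the linear system
\begin{equation}\label{eq:sys}
W\in\cV_J^\perp,\qquad\ip{A_k}{W}=1\quad\text{for all }k\in S.
\end{equation}
If it is solvable, $W_{J,S}$ denotes its solution of minimum norm. This is its unique solution in $\mathrm{span}\{B_k:k\in S\}$.

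\begin{definition}
Problem (P) is \emph{nondegenerate} if the following hold for every realizable $J$.
\begin{itemize}
\item[(N1)] If $\sum_i\zeta_iz_i^\top=0$ and each vector $\zeta_i$ is parallel to $\cE_i$, then all $\zeta_i$ vanish.
\item[(N2)] Whenever \eqref{eq:sys} is solvable, the matrices $B_k$, $k\in S$, are linearly independent, and $\ip{A_k}{W_{J,S}}\ne1$ for all $k\in D_J\setminus S$.
\item[(N3)] At each critical point $o$ of $f_i|_{\cE_i}$, the Hessian of $f_i|_{\cE_i}$ is invertible, and $\nabla f_i(o)^\top(x_{i\tau}-o)\ne0$ for all $\tau\notin J_i$.
\end{itemize}
\end{definition}

On a space of dimension zero, the only point counts as critical and the Hessian counts as positive definite. A linear head always satisfies (N3).

\begin{proposition}[Genericity]\label{prop:gen}
Fix the functions $f_i$. Problem (P) is nondegenerate for Lebesgue almost all tokens in each of the following settings:
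\begin{enumerate}
\item the queries are fixed, and any $m$ or fewer of them are linearly independent;
\item $m=d$ and $z_i=x_{i1}$ for all $i$.
\end{enumerate}
\end{proposition}

We call $p^*$ an \emph{asymptotic critical point} if it has a zero entry and there are matrices $W^s$ with $p(W^s)\to p^*$ and $\nabla\cL(W^s)\to0$. Its selection $J$ is its support, and its outputs are $o_i^*=X_i^\top p_i^*$. The \emph{gap} of a discarded token $k=(i,\tau)$ is
\[
g_k=\nabla f_i(o_i^*)^\top(x_{i\tau}-o_i^*).
\]
A positive gap means that moving a little attention to the token increases the loss.

\begin{theorem}[Landscape at infinity]\label{thm:land}
Let (P) be nondegenerate, and let $p^*$ be an asymptotic critical point with selection $J$.
\begin{enumerate}
\item The selection $J$ is realizable, each $o_i^*$ is a critical point of $f_i|_{\cE_i}$, and all gaps are nonzero.
\item There is $c>0$ such that $\norm{\nabla\cL(W)}\ge c\norm{p(W)-p^*}$ whenever $p(W)$ is close enough to $p^*$.
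\item For a linear head, each $J_i$ consists of one token.
\end{enumerate}
\end{theorem}

Thus, although all sequences share the matrix $W$, at infinity each of them has to be stationary on its own. Near $p^*$, the discarded tokens contribute approximately $\sum_kc_k\exp(-\ip{B_k}{W})$ to the loss, where $c_k$ has the sign of $g_k$. This is the exponential loss of a linear model with signed sample weights. The next definition singles out the points at which the dominant weights are positive.

\begin{definition}
An asymptotic critical point is \emph{locally optimal} if each $f_i|_{\cE_i}$ has a positive definite Hessian at $o_i^*$, and $g_k>0$ for every support token $k\in S_J$.
\end{definition}

For a linear head, this says that each selected token has a higher score than the support tokens of its sequence, which is the definition of \citet{tlzo,tlto}. Tokens outside $S_J$ may have negative gaps. A locally optimal point can therefore be spurious, like the asymptotic local minima of \citet{xu}.

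\subsection{Convergence of GD}

Our first convergence result holds for every initialization.

\begin{theorem}\label{thm:all}
Let (P) be nondegenerate. For every $W_0$, one of the following holds.
\begin{enumerate}
\item The iterates are bounded, and all their limit points are stationary.
\item The attention weights $p(W_t)$ converge to an asymptotic critical point $p^*$ with selection $J$. There are a nonempty set $S\subseteq D_J$ and a matrix $\Wf$ such that
\[
W_t=W_{J,S}\ln t+\Wf+o(1).
\]
Moreover, $W_{J,S}=\sum_{k\in S}\lambda_kB_k$ with $\lambda_kg_k>0$ for all $k\in S$, and $\ip{A_k}{W_{J,S}}>1$ for all $k\in D_J\setminus S$. The finite part satisfies
\[
(x_{i\tau}-x_{i\sigma})^\top\Wf z_i=\ln(p^*_{i\tau}/p^*_{i\sigma})\qquad\text{for all }\tau,\sigma\in J_i.
\]
\end{enumerate}
\end{theorem}

In particular, an unbounded trajectory cannot oscillate between selections. The matrix $W_{J,S}$ is feasible for (SVM), and it solves (SVM) exactly when all the $\lambda_k$ are positive.

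If the $f_i$ are analytic, the iterates in case 1 converge \citep{ama}. For a linear head and linearly independent queries, case 1 does not occur. Indeed, $\nabla\cL=\sum_iC_i\nabla f_i(o_i)z_i^\top$, where $C_i$ is the covariance matrix of the tokens under $p_i$. Here $\nabla f_i(o_i)$ is a nonzero multiple of $\theta$ and $\theta^\top C_i\theta>0$, so there is no stationary point.

\subsection{Implicit Bias of GD from Almost Every Initialization}

We now determine which of the limits in Theorem~\ref{thm:all} are seen under random initialization.

\begin{theorem}[Generalized SVM equivalence]\label{thm:ae}
Let (P) be nondegenerate. For Lebesgue almost every $W_0$, either the iterates are bounded, or $p(W_t)$ converges to a locally optimal point $p^*$ with selection $J$ and
\begin{equation}\label{eq:main}
W_t=\Wh_J\ln t+\Wf+o(1),\qquad \cL(W_t)-\sum_{i=1}^nf_i(o_i^*)=\frac{\norm{\Wh_J}^2+o(1)}{\eta t}.
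\end{equation}
In the latter case, $\norm{p(W_t)-p^*}=O(1/t)$ and
\[
\bigg\|\frac{W_t}{\norm{W_t}}-\frac{\Wh_J}{\norm{\Wh_J}}\bigg\|=O\Big(\frac1{\ln t}\Big).
\]
Conversely, every locally optimal point is the limit of $p(W_t)$ for all $W_0$ in some nonempty open set.
\end{theorem}

Theorem~\ref{thm:ae} is the decomposition proposed by \citet{tlto}, together with its time scale and an exact description of the selections that occur. The implied constants may depend on the data, the stepsize and the initialization. By \eqref{eq:main}, the directional rate $1/\ln t$ is exact unless $\Wf$ is a multiple of $\Wh_J$.

Selections with several tokens do occur on open sets of data. For example, take $n=1$ and $f_1(o)=\norm{o-a}^2$, with $a$ outside the convex hull of generic tokens. If the point of the hull nearest to $a$ lies inside an edge, it is the output of a locally optimal point that retains both ends of that edge.

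\section{Further Extensions and Discussions}

\subsection{Over-parameterized Models}

Consider a linear head, and let $\mathrm{opt}$ be the selection of the token with the highest score in each sequence. Write the Gram matrix of the $nT$ matrices $x_{i\tau}z_i^\top$ as $I+E$, and measure its distance from the identity by
\[
\chi=\max_{i,\tau}\ \sum_{j=1}^n\max_{\sigma}|E_{i\tau,j\sigma}|.
\]

\begin{theorem}[Global convergence]\label{thm:over}
Let (P) be nondegenerate with a linear head, and suppose that $\chi\le1/(6T)$. Then, for every $W_0$,
\[
W_t=\Wh_{\mathrm{opt}}\ln t+\Wf+o(1),\qquad\cL(W_t)-\inf\cL=\frac{\norm{\Wh_{\mathrm{opt}}}^2+o(1)}{\eta t}.
\]
In particular, let the tokens be independent $\mathcal N(0,I_d/d)$ vectors. Let the queries be either $z_i=x_{i1}$ or further independent vectors with the same law. There is an absolute constant $C$ such that, for $\delta\in(0,1)$ and
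\[
d\ge C\,T(n+T)\ln(nT/\delta),
\]
the conclusion holds with probability at least $1-\delta$, simultaneously for all labels, linear heads and initializations.
\end{theorem}

This proves that over-parameterization yields global convergence on random data, as the experiments of \citet{tlto} suggest. The scores only have to be distinct. The initialization may be zero, or it may be large and concentrated on the worst tokens.

\subsection{Untied Scores and Policy Gradient}

In the model of \citet{tlzo}, the scores need not be functions of the keys. The loss is
\begin{equation}\label{eq:pg}
\cL(w)=\frac1n\sum_{i=1}^n\ell\big(\gamma_i^\top\mathrm{softmax}(X_iw)\big),\qquad w\in\R^d,
\end{equation}
where each $\gamma_i\in\R^T$ is an arbitrary vector with distinct entries.

\begin{proposition}\label{prop:pg}
For almost all $X_1,\dots,X_n$, every asymptotic critical point of \eqref{eq:pg} selects one token $\alpha_i$ in each sequence. Theorems~\ref{thm:all} and~\ref{thm:ae} hold for \eqref{eq:pg}, with gaps $g_{i\tau}=\gamma_{i\alpha_i}-\gamma_{i\tau}$ and limiting loss $\frac1n\sum_i\ell(\gamma_{i\alpha_i})$.
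\end{proposition}

For $\ell(r)=-r$, GD on \eqref{eq:pg} is exact policy gradient for a log-linear policy in a contextual bandit, with action features $x_{i\tau}$ and rewards $\gamma_{i\tau}$. From almost every initialization, it therefore either stays bounded or converges to a deterministic policy along the max-margin direction of that policy.

\section{Conclusion}

We used the region-by-region reduction of \citet{xu} to determine the implicit bias of GD for an attention layer with a smooth head on generic data. Almost every unbounded trajectory follows the generalized SVM solution of a locally optimal selection. For a linear head and high-dimensional Gaussian data, every trajectory follows the globally optimal one. Our rates are asymptotic, and they do not bound the time needed to settle on a selection. Nonsmooth heads, jointly trained heads, stochastic gradients and the factorization $W=KQ^\top$ are not covered, and they are natural subjects for further work.

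\newpage
\appendix
\noindent{\Large\textbf{Supplementary Materials}}

\medskip
\noindent The letters $c$ and $C$, without subscripts, denote positive constants that may change from line to line.

\section{Proof of Proposition~\ref{prop:gen}}\label{app:gen}

We use parametric transversality in the following form. Let $\Phi(w,\xi)\in\R^r$ be a $C^k$ submersion on an open subset of $\R^N\times\R^{N'}$, where $k>\max(0,N-r)$, and let $b\in\R^r$. Then $b$ is a regular value of $\Phi(\cdot,\xi)$ for almost every $\xi$. This is Sard's theorem applied to the projection $(w,\xi)\mapsto\xi$ on $\Phi^{-1}(b)$.

Conditions (N1) and (N2) involve only the queries and the differences of tokens within a sequence. We prove that they hold for almost all differences when the queries are as in setting 1. Setting 2 then follows from Fubini's theorem in the coordinates $(x_{i1},x_{i\tau}-x_{i1})$, because the exceptional sets are semialgebraic and almost all queries are as in setting 1. There are finitely many selections, so we fix $J$ and use the coordinates $\xi_{i\tau}=x_{i\alpha_i}-x_{i\tau}$, $\tau\ne\alpha_i$.

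\textbf{Step 1: An independence property.} For $I\subseteq[n]$, let $\mathcal Z_I=\{\sum_{i\in I}\zeta_iz_i^\top:\zeta_i\in\R^d\}$. We claim that almost every $\xi$ has the following property.
\begin{itemize}
\item[($*$)] Let $S\subseteq D_J$ be possibly empty, let $W$ solve \eqref{eq:sys}, and let $I=\{i:Wz_i=0\}$. Then the matrices $A_k$ with
$k\in\mathcal K:=S\cup\{(i,\tau):i\notin I,\ \tau\in J_i\setminus\{\alpha_i\}\}$
are linearly independent modulo $\mathcal Z_I$.
\end{itemize}
Fix $S$ and $I$. We may assume that no $(i,\tau)\in S$ has $i\in I$, since otherwise there is no such $W$. The matrices with $\{i:Wz_i=0\}=I$ form an open subset of $\mathcal Z_I^\perp$. For $W$ in this subset, consider
\[
\Phi(W,\xi)=\big(\xi_{i\tau}^\top Wz_i\big)_{(i,\tau)\in\mathcal K}.
\]
This is a smooth submersion, because each coordinate has its own variable $\xi_{i\tau}$ and $Wz_i\ne0$. Hence the indicator vector of $S$ is a regular value of $\Phi(\cdot,\xi)$ for almost every $\xi$. If this value is attained, the linear map $W\mapsto(\ip{A_k}{W})_{k\in\mathcal K}$ on $\mathcal Z_I^\perp$ is onto. This proves ($*$).

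\textbf{Step 2: Conditions (N1) and (N2).} Let $W$ realize $J$, so that $W\in\cV_J^\perp$ and $W\neq0$. Then $I=\{i:Wz_i=0\}$ has fewer than $m$ elements, and its queries are linearly independent. In a relation as in (N1), property ($*$) with $S=\emptyset$ gives $\zeta_i=0$ for $i\notin I$. Independence of the remaining queries gives $\zeta_i=0$ for $i\in I$.

Now let \eqref{eq:sys} be solvable. If $\sum_{k\in S}\mu_kB_k=0$, then $\sum_{k\in S}\mu_kA_k\in\cV_J$, and ($*$) gives $\mu=0$. For $k=(i,\tau)\in D_J\setminus S$, the system \eqref{eq:sys} does not involve $\xi_k$. With the other differences fixed, the equation $\xi_k^\top W_{J,S}z_i=1$ holds at most on a hyperplane. Thus (N2) holds almost everywhere.

\textbf{Step 3: Condition (N3).} For almost all tokens, any $d+1$ or fewer tokens of a sequence are affinely independent. If $|J_i|>d$, then $\cE_i=\R^d$, and realizability forces $J_i=[T]$. In this case (N3) is our standing assumption on $f_i$.

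Otherwise, write the tokens of $J_i$ as $x_0,x_0+e_1,\dots,x_0+e_r$ with $r<d$. The critical points of $f_i$ are isolated, hence countable. So $\cE_i$ contains none of them for almost all tokens. Put $o=x_0+\sum_jw_je_j$. On the open set where $\nabla f_i(o)\ne0$, the $C^1$ map
\[
(w;x_0,e_1,\dots,e_r)\mapsto\big(\nabla f_i(o)^\top e_j\big)_{j\le r}
\]
is a submersion, since we can vary any $e_j$ and adjust $x_0$ to keep $o$ fixed. This map is the gradient of $f_i|_{\cE_i}$ in the coordinates $w$. By transversality with $N=r$, all critical points of $f_i|_{\cE_i}$ have invertible Hessians for almost all tokens. These points are countable, and $\nabla f_i\ne0$ at each of them. The second part of (N3) therefore only requires each remaining token to avoid countably many hyperplanes. \qed

\section{Proof of Theorem~\ref{thm:land}}

Fix an asymptotic critical point $p^*$ with selection $J$, and write $\cV=\cV_J$ and $D=D_J$. We use the usual coordinates near the boundary of an exponential family \citep{bn}. Decompose $W=V+Y$ with $V\in\cV$ and $Y\in\cV^\perp$, and put
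\[
u_k=\exp(-\ip{B_k}{Y}),\qquad k\in D.
\]
Then $p_{i\tau}(W)$ is proportional to $e^{-\ip{A_{i\tau}}{V}}$ for $\tau\in J_i$, and to $u_{i\tau}e^{-\ip{A_{i\tau}}{V}}$ for $\tau\notin J_i$. Hence $p$ and the outputs are smooth functions of $(V,u)$ on a neighborhood of $\cV\times[0,\infty)^D$, and $\cL(W)=F(V,u)$ for a $C^2$ function $F$. Writing $F_k=\partial F/\partial u_k$, we have
\begin{equation}\label{eq:grad}
\nabla_V\cL=\nabla_VF(V,u),\qquad\nabla_Y\cL=-\sum_{k\in D}F_k(V,u)\,u_kB_k.
\end{equation}

\begin{lemma}\label{lem:chart}
The selection $J$ is realizable, and there is $V^*\in\cV$ with the following properties.
\begin{enumerate}
\item[(a)] Along any sequence of matrices, $p(W)\to p^*$ if and only if $(V,u)\to(V^*,0)$.
\item[(b)] We have $\nabla_VF(V^*,0)=0$, and each $o_i^*$ is a critical point of $f_i|_{\cE_i}$. The Hessian $H=\nabla_V^2F(V^*,0)$ is invertible and congruent to the direct sum of the Hessians of $f_i|_{\cE_i}$ at $o_i^*$. Each $c_k:=F_k(V^*,0)$ is a positive multiple of $g_k$, and $g_k\ne0$.
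\item[(c)] If $(V,u)$ is close enough to $(V^*,0)$, then $\norm{\nabla\cL(W)}\ge c(\norm{V-V^*}+\norm u)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For $\tau\in J_i$ we have $\ip{A_{i\tau}}{V}=\ln(p_{i\alpha_i}/p_{i\tau})$, and these $A_{i\tau}$ span $\cV$. So $p\to p^*$ implies that $V$ tends to a limit $V^*$ determined by $p^*$. It also implies $u_k=e^{\ip{A_k}{V}}p_{i\tau}/p_{i\alpha_i}\to0$ for $k=(i,\tau)\in D$. The converse follows from the continuity of $p$ in $(V,u)$. As soon as all $u_k<1$, the matrix $Y$ realizes $J$.

(b) Passing to the limit in \eqref{eq:grad} gives $\nabla_VF(V^*,0)=0$. Consider the map $V\mapsto(o_i(V,0))_i$ from $\cV$ to $\prod_i\cE_i$. Its derivative at $V^*$ is $V'\mapsto(C_iV'z_i)_i$, where $C_i$ is the covariance matrix of the tokens under $p_i^*$. If $V'$ is in the kernel, then $V'z_i$ is orthogonal to all differences of tokens in $J_i$, for every $i$. This means $V'\perp\cV$, so $V'=0$. By (N1), $\dim\cV=\sum_i\dim\cE_i$. The map is therefore a local diffeomorphism. Since $F(V,0)=\sum_if_i(o_i(V,0))$, the claims on critical points and congruence follow. Differentiation gives, for $k=(i,\tau)$,
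\[
c_k=\frac{e^{-\ip{A_k}{V^*}}}{\sum_{\sigma\in J_i}e^{-\ip{A_{i\sigma}}{V^*}}}\;g_k.
\]
Condition (N3) shows that $H$ is invertible and that $g_k\ne0$.

(c) We first show that $\norm{\nabla_Y\cL}\ge c\norm u$ near $(V^*,0)$. Otherwise there is a sequence of matrices with $(V,u)\to(V^*,0)$, $u/\norm u\to\bar u$ and $\sum_kc_k\bar u_kB_k=0$. Let $S$ be the support of $\bar u$. Along the sequence,
\[
\frac{\ip{B_k}{Y}}{\ln(1/\norm u)}=\frac{\ln u_k}{\ln\norm u}\to1\qquad\text{for all }k\in S.
\]
The range of the linear map $Y\mapsto(\ip{B_k}{Y})_{k\in S}$ is closed, so \eqref{eq:sys} is solvable. By (N2), the $B_k$ with $k\in S$ are linearly independent. This is a contradiction, because $c_k\bar u_k\ne0$ on $S$.

Since $H$ is invertible, we also have $\norm{\nabla_V\cL}\ge c\norm{V-V^*}-C\norm u$ near $(V^*,0)$. The two bounds give (c).
\end{proof}

Item 1 of Theorem~\ref{thm:land} is contained in the lemma. Item 2 follows from (a) and (c), because $p$ is locally Lipschitz in $(V,u)$. For a linear head, $f_i|_{\cE_i}$ has a critical point only if all scores in $J_i$ are equal. This gives item 3. \qed

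\section{Proof of Theorem~\ref{thm:all}}\label{app:all}

Recall that a bounded sequence whose increments tend to zero has a connected set of limit points. We also need the following elementary lemma.

\begin{lemma}\label{lem:seq}
Let $w_t>0$ with $\sum_tw_t=\infty$, and let $\phi_t\ge0$ with $\sum_tw_t\phi_t<\infty$. Suppose that $\norm{\xi_{t+1}-\xi_t}\le Cw_t$. Then, for every limit point $\bar\xi$ of $(\xi_t)$, there is a subsequence along which $\xi_t\to\bar\xi$ and $\phi_t\to0$.
\end{lemma}

\begin{proof}
Otherwise there is $\epsilon>0$ such that $\phi_t\ge\epsilon$ for all large $t$ with $\norm{\xi_t-\bar\xi}\le2\epsilon$. Take an arbitrarily large $t$ with $\norm{\xi_t-\bar\xi}\le\epsilon$. Let $t'\ge t$ be the first index with $\sum_{s=t}^{t'}w_s\ge\epsilon/C$. Then $\norm{\xi_s-\bar\xi}\le2\epsilon$ for $t\le s\le t'$, so $\sum_{s=t}^{t'}w_s\phi_s\ge\epsilon^2/C$. This contradicts summability.
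\end{proof}

The proof of the theorem has four steps.

\textbf{Step 1: The attention weights converge.} Smoothness gives
\begin{equation}\label{eq:desc}
\cL(W_{t+1})\le\cL(W_t)-\tfrac\eta2\norm{\nabla\cL(W_t)}^2.
\end{equation}
Since $\cL$ is bounded, $\nabla\cL(W_t)\to0$. This settles the bounded case, so assume that the iterates are unbounded.

All gradients lie in the span of the matrices $(x_{i\tau}-x_{i\sigma})z_i^\top$. If all entries of $p(W_t)$ were bounded away from zero, the inner products of $W_t$ with these matrices would be bounded, and so would $W_t$. Hence $p(W_t)$ has a limit point $p^*$ with a zero entry, and $p^*$ is an asymptotic critical point. By Theorem~\ref{thm:land}(2), $p^*$ is isolated among the limit points. These form a connected set, because $p$ is Lipschitz and $W_{t+1}-W_t\to0$. Therefore $p(W_t)\to p^*$. In the coordinates of Lemma~\ref{lem:chart}, $(V_t,u_t)\to(V^*,0)$. From now on, $t$ is large.

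\textbf{Step 2: The discarded weights are of order $1/t$.} Let $\Delta_t=\cL(W_t)-F(V^*,0)\ge0$. Since $F$ is locally Lipschitz, Lemma~\ref{lem:chart}(c) gives $\Delta_t\le C\norm{\nabla\cL(W_t)}$. By \eqref{eq:desc}, $\Delta_{t+1}\le\Delta_t-c\Delta_t^2$, and hence $\Delta_t=O(1/t)$. Summing \eqref{eq:desc} and using Lemma~\ref{lem:chart}(c) again, we obtain
\begin{equation}\label{eq:tail}
\sum_{s\ge t}\big(\norm{V_s-V^*}^2+\norm{u_s}^2\big)=O(1/t).
\end{equation}
In particular, $\norm{V_t-V^*}=O(t^{-1/2})$.

By \eqref{eq:grad}, $\norm{Y_{t+1}-Y_t}\le C\norm{u_t}$. Thus $\norm{u_{t+1}}\ge\norm{u_t}e^{-C\norm{u_t}}$, which gives $1/\norm{u_{t+1}}\le1/\norm{u_t}+C$. It follows that $\norm{u_t}\ge c/t$, and also that
\[
\sum_{s\ge t}\norm{u_s}^2\ge\int_0^\infty\frac{dr}{(1/\norm{u_t}+Cr)^2}=\frac{\norm{u_t}}{C}.
\]
Together with \eqref{eq:tail}, this shows that $q_t:=tu_t$ satisfies $c\le\norm{q_t}\le C$. Define the bounded quantities
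\[
\lambda_{k,t}=\eta c_kq_{k,t},\qquad\Lambda_t=\sum_{k\in D}\lambda_{k,t},\qquad G_t=\sum_{k\in D}\lambda_{k,t}B_k.
\]
Since $F_k(V_t,u_t)=c_k+O(t^{-1/2})$, the update of $Y_t$ becomes
\begin{equation}\label{eq:red}
Y_{t+1}-Y_t=\frac{G_t}{t}+O(t^{-3/2}).
\end{equation}

\textbf{Step 3: The direction converges.} Let $\overline Y_t=Y_t/\ln t$. By \eqref{eq:red}, this sequence is bounded and
\begin{equation}\label{eq:bar}
\overline Y_{t+1}-\overline Y_t=\frac{G_t-\overline Y_t}{t\ln t}+O(t^{-3/2}).
\end{equation}
We have $\lambda_{k,t+1}=\lambda_{k,t}(1+1/t)\exp(-\ip{B_k}{Y_{t+1}-Y_t})$. Summing over $k$ gives
\begin{equation}\label{eq:Lam}
\Lambda_{t+1}-\Lambda_t=\frac{\Lambda_t-\norm{G_t}^2}{t}+O(t^{-3/2}).
\end{equation}
By the definition of $q_t$, and because $q\ln q$ is bounded on $(0,C]$,
\begin{equation}\label{eq:euler}
\ip{B_k}{\overline Y_t}=1-\frac{\ln q_{k,t}}{\ln t},\qquad\ip{G_t}{\overline Y_t}=\Lambda_t+O\Big(\frac1{\ln t}\Big).
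\end{equation}
Consider the bounded sequence $\Psi_t=\frac12\norm{\overline Y_t}^2+\Lambda_t/\ln t$. By \eqref{eq:bar}, \eqref{eq:Lam} and \eqref{eq:euler},
\begin{align*}
\Psi_{t+1}-\Psi_t&=\frac{\ip{G_t}{\overline Y_t}-\norm{\overline Y_t}^2+\Lambda_t-\norm{G_t}^2}{t\ln t}+O\Big(\frac1{t\ln^2t}\Big)\\
&=-\frac{\norm{G_t-\overline Y_t}^2}{t\ln t}+O\Big(\frac1{t\ln^2t}\Big).
\end{align*}
The error term is summable, so $\sum_t\norm{G_t-\overline Y_t}^2/(t\ln t)<\infty$. The signs of the $c_k$ played no role here.

Let $\overline W$ be a limit point of $\overline Y_t$. Apply Lemma~\ref{lem:seq} with $w_t=1/(t\ln t)$, and pass to a further subsequence. Along it,
\begin{equation}\label{eq:sub}
\overline Y_t\to\overline W,\qquad G_t\to\overline W,\qquad q_t\to q^*\ne0.
\end{equation}
Let $S$ be the support of $q^*$, and put $\lambda_k=\eta c_kq_k^*$. Then $\overline W=\sum_{k\in S}\lambda_kB_k$, with $\lambda_kg_k>0$ on $S$. By \eqref{eq:euler}, $\ip{B_k}{\overline W}=1$ on $S$ and $\ip{B_k}{\overline W}\ge1$ on $D$. Hence $\overline W=W_{J,S}$.

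There are finitely many such matrices, and the set of limit points of $\overline Y_t$ is connected. Therefore $\overline Y_t\to W_{J,S}$. By (N2), $\ip{B_k}{W_{J,S}}>1$ for $k\notin S$. So, by \eqref{eq:euler}, there is $\delta\in(0,1/2]$ such that $q_{k,t}=O(t^{-\delta})$ for all $k\notin S$.

\textbf{Step 4: The residual converges.} Let $R_t=Y_t-W_{J,S}\ln t$ and $N_t=\sum_{k\in S}(\lambda_{k,t}-\lambda_k)B_k$. By \eqref{eq:red},
\begin{equation}\label{eq:res}
R_{t+1}-R_t=\frac{N_t}{t}+O(t^{-1-\delta}),\qquad\text{and}\qquad\ln q_{k,t}=-\ip{B_k}{R_t}\quad\text{for }k\in S.
\end{equation}
Consequently, $\Theta_t=\sum_{k\in S}(\lambda_{k,t}-\lambda_k\ln q_{k,t})$ satisfies
\[
\Theta_{t+1}-\Theta_t=-\sum_{k\in S}(\lambda_{k,t}-\lambda_k)\frac{\ip{B_k}{N_t}}{t}+O(t^{-1-\delta})=-\frac{\norm{N_t}^2}{t}+O(t^{-1-\delta}).
\]
The sequence $\Theta_t$ is bounded along the subsequence \eqref{eq:sub}. Hence $\sum_t\norm{N_t}^2/t<\infty$. The sequence $N_t$ is bounded and has increments $O(1/t)$. Lemma~\ref{lem:seq}, with $w_t=1/t$ and $\phi_t=\norm{N_t}^2$, shows that its only limit point is zero. The $B_k$ with $k\in S$ are linearly independent, so $q_t\to q^*$ along the whole sequence.

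By the second identity in \eqref{eq:res}, the projection of $R_t$ onto $\mathrm{span}\{B_k:k\in S\}$ converges. By the first, the orthogonal component has summable increments. Thus $R_t\to R_\infty\in\cV^\perp$, and the expansion holds with $\Wf=V^*+R_\infty$. The identity for $\Wf$ follows from $\ip{A_{i\tau}}{V^*}=\ln(p^*_{i\alpha_i}/p^*_{i\tau})$ for $\tau\in J_i$. \qed

\section{Proof of Theorem~\ref{thm:ae}}\label{app:ae}

We call $(J,V^*,S)$ the \emph{type} of an unbounded trajectory. The type determines $H$, $\lambda$ and $q^*$. There are countably many types, because each $V^*$ is an isolated critical point of $F(\cdot,0)$. A type is \emph{stable} if $H\succ0$ and $\lambda_k>0$ for all $k\in S$.

Since $H$ is a limit of $\nabla_V^2\cL$, we have $\norm{\eta H}<1$. If $H\succ0$, we fix $\mu>0$ with $\norm{I-\eta H}\le1-2\mu$. Near $(V^*,0)$, we then have
\begin{equation}\label{eq:contr}
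\norm{V_{t+1}-V^*}\le(1-\mu)\norm{V_t-V^*}+C\norm{u_t}.
\end{equation}

\textbf{Step 1: Stable types.} For a stable type, $W_{J,S}$ satisfies the KKT conditions of the convex problem (SVM). Hence $W_{J,S}=\Wh_J$ and $S=S_J$. By Lemma~\ref{lem:chart}(b), $p^*$ is locally optimal. Since $\norm{u_t}=O(1/t)$, \eqref{eq:contr} gives $\norm{V_t-V^*}=O(1/t)$, and so $\norm{p(W_t)-p^*}=O(1/t)$. Taylor's formula gives
\[
\eta t\Delta_t=\sum_{k\in D}\lambda_{k,t}+O(1/t)\ \longrightarrow\ \sum_{k\in S}\lambda_k=\sum_{k\in S}\lambda_k\ip{B_k}{\Wh_J}=\norm{\Wh_J}^2.
\]
This proves \eqref{eq:main}, and the directional rate follows from it.

\textbf{Step 2: The other types have null basins.} Fix a type that is not stable. For $\epsilon\in(0,1]$ and $t_0\ge1$, let $\mathcal I_{t_0}$ be the set of initializations of this type for which
\begin{equation}\label{eq:tube}
\norm{V_t-V^*}\le\epsilon\quad\text{and}\quad\max_{k\in D}|tu_{k,t}-q_k^*|\le\epsilon\qquad\text{for all }t\ge t_0.
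\end{equation}
For fixed $\epsilon$, these sets increase with $t_0$ and exhaust the initializations of this type. It suffices to show that they are null for one $\epsilon$ and all large $t_0$.

Take two trajectories $W_t$ and $W_t'$ that start in $\mathcal I_{t_0}$, and let $\xi_t=W_t-W_t'$. By Theorem~\ref{thm:all}, the sequence $\xi_t$ is \emph{bounded}. It satisfies $\xi_{t+1}=(I-\eta H_t)\xi_t$, where $H_t$ is the average of $\nabla^2\cL$ over the segment from $W_t'$ to $W_t$. Both $V$ and $\ln u_k$ are linear in $W$, so the bounds \eqref{eq:tube} hold on the whole segment. Differentiating \eqref{eq:grad} shows that the mixed block of $\nabla^2\cL$ is $O(\norm u)$ and that
\[
\nabla_Y^2\cL=\sum_kF_ku_k\,B_k\otimes B_k+O(\norm u^2).
\]
With respect to $\cV\oplus\cV^\perp$, we therefore have
\begin{equation}\label{eq:hess}
\eta H_t=\begin{pmatrix}\eta H+P_t&Q_t\\Q_t^\top&(M+P_t')/t\end{pmatrix},\qquad M=\sum_{k\in S}\lambda_kB_k\otimes B_k,
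\end{equation}
where $\norm{Q_t}\le K/t$ and $\norm{P_t},\norm{P_t'}\le\kappa$. The constant $K>0$ depends only on the type. We can make $\kappa$ as small as we wish by taking $\epsilon$ small and $t_0$ large. These bounds are uniform over pairs of trajectories. We now construct an invariant cone in which $\xi_t$ grows without bound.

\emph{Case 1: $H$ has a negative eigenvalue.} Let $\xi^+$ be the component of $\xi$ in the negative eigenspace of $H$, on which $\eta H\preceq-\nu I$ for some $\nu>0$. Let $\xi^0=\xi-\xi^+$, and define
\[
\mathcal C=\{\xi:\norm{\xi^0}\le\norm{\xi^+}\}.
\]
The map $\mathrm{diag}(I-\eta H,I)$ preserves this splitting. It expands $\xi^+$ by at least $1+\nu$ and does not expand $\xi^0$. By \eqref{eq:hess}, we may assume that $I-\eta H_t$ is within $\nu/4$ of this map. If $\xi_t\in\mathcal C$, then $\norm{\xi_t}\le2\norm{\xi_t^+}$, and so
\[
\norm{\xi_{t+1}^+}\ge(1+\nu/2)\norm{\xi_t^+}\ge\norm{\xi_{t+1}^0}.
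\]

\emph{Case 2: $H\succ0$ and some $\lambda_k<0$.} The $B_k$ with $k\in S$ are linearly independent, so $M$ has a negative eigenvalue. Let $\xi^V$ be the component of $\xi$ in $\cV$. Let $\xi^+$ be its component in the negative eigenspace of $M$, on which $M\preceq-\nu I$ for some $\nu>0$. Let $\xi^0$ be the remainder. Put $\omega=\nu/(8K)$, arrange that $\kappa\le\min(\mu,\nu/16)$ and $t_0\ge\max(\norm M,2K/(\mu\omega))$, and define
\[
\mathcal C=\{\xi:\norm{\xi^V}\le\omega\norm{\xi^+},\ \norm{\xi^0}\le\norm{\xi^+}\}.
\]
If $\xi_t\in\mathcal C$ and $r=\norm{\xi_t^+}$, then \eqref{eq:hess} gives
\begin{align*}
\norm{\xi_{t+1}^V}&\le(1-\mu)\omega r+2Kr/t\le\omega r,\\
\norm{\xi_{t+1}^0}&\le r+(K\omega+2\kappa)r/t\le\Big(1+\frac{\nu}{4t}\Big)r,\\
\norm{\xi_{t+1}^+}&\ge(1+\nu/t)r-(K\omega+2\kappa)r/t\ge\Big(1+\frac{3\nu}{4t}\Big)r.
\end{align*}

The two cases are exhaustive, because $H$ is invertible and $\lambda_k\ne0$ on $S$. In both cases, if $\xi_{t_0}\in\mathcal C\setminus\{0\}$, then $\xi_t$ stays in $\mathcal C$ and $\norm{\xi_t}\to\infty$. This contradicts boundedness.

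Let $\Gamma(W)=W-\eta\nabla\cL(W)$. We have shown that no two distinct points of $\Gamma^{t_0}(\mathcal I_{t_0})$ differ by an element of $\mathcal C$. The cone $\mathcal C$ is symmetric and contains some unit vector $e$ in its interior. Hence $\Gamma^{t_0}(\mathcal I_{t_0})$ is the graph of a Lipschitz function on a subset of $e^\perp$, and it is null. Finally,
\[
\norm{\Gamma(W)-\Gamma(W')}\ge(1-\eta\beta)\norm{W-W'}.
\]
So $\Gamma$ has a Lipschitz inverse on its image, and $\mathcal I_{t_0}$ is null. Taking the union over all types that are not stable proves the first assertion.

\textbf{Step 3: Locally optimal points attract open sets.} We adapt the residual argument of \citet{soudry}. Let $p^*$ be locally optimal, and let $S=S_J$. The KKT conditions give $\Wh_J=\sum_{k\in S}\lambda_kB_k$ with $\lambda_k\ge0$. If $S'$ is the support of $\lambda$, then $\Wh_J=W_{J,S'}$, and (N2) forces $S'=S$. Thus $\lambda_k>0$ and $c_k>0$ on $S$. By linear independence, there is $R^*\in\cV^\perp$ with $\eta c_ke^{-\ip{B_k}{R^*}}=\lambda_k$ for all $k\in S$.

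GD is autonomous, so we may number the iterates starting from a large $t_0$. Put $R_t=Y_t-\Wh_J\ln t-R^*$, and start in the nonempty open set where $\norm{V_{t_0}-V^*}<t_0^{-1/2}$ and $\norm{R_{t_0}}<1/2$. We show by induction that
\begin{equation}\label{eq:ind}
\norm{V_t-V^*}\le t^{-1/2},\qquad\norm{R_t}\le1.
\end{equation}
The constants below do not depend on $t_0$. Under \eqref{eq:ind}, we have $u_{k,t}=O(1/t)$ on $S$, and $u_{k,t}=O(t^{-1-\delta})$ off $S$ for some $\delta\in(0,1/2]$. By \eqref{eq:contr},
\[
\norm{V_{t+1}-V^*}\le(1-\mu)t^{-1/2}+C/t\le(t+1)^{-1/2}
\]
if $t_0$ is large. By \eqref{eq:grad},
\[
R_{t+1}-R_t=\frac1t\sum_{k\in S}\lambda_k\big(e^{-\ip{B_k}{R_t}}-1\big)B_k+O(t^{-1-\delta}).
\]
Since $r(e^{-r}-1)\le0$ for all real $r$, we get $\norm{R_{t+1}}^2\le\norm{R_t}^2+Ct^{-1-\delta}$. Summing gives $\norm{R_{t+1}}^2\le\frac14+C\sum_{s\ge t_0}s^{-1-\delta}\le1$ for large $t_0$. This closes the induction. Hence $(V_t,u_t)\to(V^*,0)$, that is, $p(W_t)\to p^*$. \qed

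\section{Proof of Theorem~\ref{thm:over}}

\textbf{Step 1: All multipliers are positive.} Let $J$ select one token $\alpha_i$ in each sequence, so that $\cV_J=\{0\}$ and $B_k=A_k$. Let $S\subseteq D_J$ be nonempty. We show that \eqref{eq:sys} is solvable and that $W_{J,S}$ is a combination of the $A_k$, $k\in S$, with strictly positive coefficients.

Restrict $E$ and all vectors to the index set $S\cup\{(i,\alpha_i):i\in[n]\}$. This set contains $T_i\le T$ tokens of sequence $i$. Let $\Pi$ subtract from a vector its mean within each sequence, let $\mathbf 1_J$ be the indicator vector of the selected tokens, and put $\norm\xi_*=\max_i\sum_\tau|\xi_{i\tau}|$. By definition, $\norm{E\xi}_\infty\le\chi\norm\xi_*$. Therefore
\begin{equation}\label{eq:small}
\norm{\Pi E\xi}_\infty\le\frac{\norm\xi_*}{3T},\qquad\norm{\Pi E\xi}_*\le\frac{\norm\xi_*}{3}.
\end{equation}
So the equation $\xi=\Pi\mathbf 1_J-\Pi E\xi$ has a unique solution. This solution satisfies $\Pi\xi=\xi$. It also satisfies $\norm\xi_*<3$, because $\norm{\Pi\mathbf 1_J}_*<2$. For $k=(i,\tau)\in S$, it follows that
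\[
\xi_k\le-\frac1{T_i}+\frac{\norm\xi_*}{3T}<0.
\]
Let $W=\sum_{i,\tau}\xi_{i\tau}x_{i\tau}z_i^\top=\sum_{k\in S}(-\xi_k)A_k$. Its vector of logits is $(I+E)\xi$, and $\Pi(I+E)\xi=\Pi\mathbf 1_J$. Hence $\ip{A_k}{W}=1$ for all $k\in S$, and $W=W_{J,S}$.

\textbf{Step 2: There is no stationary point.} We use \eqref{eq:small} with all tokens included. The gradient is $\nabla\cL(W)=\sum_{i,\tau}\xi_{i\tau}x_{i\tau}z_i^\top$, where
\[
\xi_{i\tau}=\tfrac1n\,\ell'(\gamma_i^\top p_i)\,p_{i\tau}\,(\gamma_{i\tau}-\gamma_i^\top p_i).
\]
Here $\Pi\xi=\xi$, and $\xi\ne0$ because the scores are distinct. If the gradient vanished, then $(I+E)\xi=0$, and so $\xi=-\Pi E\xi$. This contradicts \eqref{eq:small}.

\textbf{Step 3: The limit is globally optimal.} By Step 2, every trajectory falls under case 2 of Theorem~\ref{thm:all}, with some $J$ and $S$. By Theorem~\ref{thm:land}(3), $J$ selects one token in each sequence. Both $W_{J,S}$ and $W_{J,D_J}$ are feasible for (SVM), and both have positive multipliers by Step 1. Both are therefore equal to $\Wh_J$. Since $\ip{A_k}{W_{J,S}}>1$ off $S$, we conclude that $S=D_J$.

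Now $\lambda_kg_k>0$ shows that all gaps are positive, which means that $J=\mathrm{opt}$. The type is stable, and the limiting loss $\frac1n\sum_i\ell(\max_\tau\gamma_{i\tau})$ is a lower bound for $\cL$. Step 1 of Appendix~\ref{app:ae} gives the stated expansions.

\textbf{Step 4: Gaussian data.} Conditions (N1) and (N2) do not involve the head or the labels, and they hold almost surely by Appendix~\ref{app:gen}. Condition (N3) holds for every linear head. By Bernstein's inequality and a union bound, the following holds with probability at least $1-\delta$. The Gram matrix of the tokens and that of the queries differ from the identity by at most
\[
\rho=C_0\sqrt{\ln(nT/\delta)/d}\le1
\]
in every entry, where $C_0$ is an absolute constant. On this event, $|E_{i\tau,i\sigma}|\le3\rho$, and $|E_{i\tau,j\sigma}|\le\rho^2$ for $j\ne i$. Thus $\chi\le3\rho+n\rho^2$, which is at most $1/(6T)$ if $C$ is large enough. \qed

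\section{Proof of Proposition~\ref{prop:pg}}

Here $m=1$ and $z_i=1$. For almost all tokens, (N2) and property ($*$) of Appendix~\ref{app:gen} hold. The coordinates $(V,u)$, formula \eqref{eq:grad} and Lemma~\ref{lem:chart}(a) are unchanged. In particular, the selection $J$ of an asymptotic critical point $p^*$ is realized by some $w\ne0$. For this $w$, the set $I$ in ($*$) is empty. So the $A_{i\tau}$ with $\tau\in J_i\setminus\{\alpha_i\}$ are linearly independent.

The equation $\nabla_VF(V^*,0)=0$ reads
\[
\sum_{i=1}^n\ell'(\gamma_i^\top p_i^*)\sum_{\tau\in J_i\setminus\{\alpha_i\}}p^*_{i\tau}\,(\gamma_{i\tau}-\gamma_i^\top p_i^*)\,A_{i\tau}=0.
\]
Hence $\gamma_{i\tau}=\gamma_i^\top p_i^*$ for all $\tau\in J_i\setminus\{\alpha_i\}$. Averaging under $p_i^*$ shows that the same holds for $\tau=\alpha_i$. The scores are distinct, so $J_i=\{\alpha_i\}$. Therefore $\cV=\{0\}$ and
\[
c_{i\tau}=\tfrac1n\,|\ell'(\gamma_{i\alpha_i})|\,(\gamma_{i\alpha_i}-\gamma_{i\tau})\ne0.
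\]
These facts replace Lemma~\ref{lem:chart}(b). Apart from that statement, the proof of Lemma~\ref{lem:chart}(c) and Appendices~\ref{app:all} and~\ref{app:ae} use only (N2) and the fact that $\cL$ is a $C^2$ function of the attention weights. They therefore apply without change. \qed

\end{document}
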